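\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Policy Learning with a CATE Oracle:\\ Iterated Abstention and the Limits of Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

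\begin{abstract}
Treatment rules are often built by estimating the conditional average treatment effect (CATE) and treating where the estimate is positive. \citet{sawarni} run a CATE estimator on the region where a learned policy abstains, which presumes that the estimator keeps its $L^2$ rate $n^{-\beta}$ when the covariate distribution changes. We ask how small a regret such an oracle can deliver, and we determine the minimax answer, up to logarithms, as a function of the number of oracle calls. Let $\beta<1/2$ and let $\alpha$ be the margin exponent. A learner that repeatedly abstains and refits attains the regret exponent $\min\{2\beta,\beta(1+\alpha)/(1+\alpha\beta)\}$ with $O(\log^2 n)$ calls. This is always larger than the classical plug-in exponent $2\beta(1+\alpha)/(2+\alpha)$. If $\alpha(1-2\beta)\le1$, no number of calls does better. Otherwise the exponent stays at $2\beta$ for $\exp(n^{o(1)})$ calls, grows linearly in $\theta$ for $\exp(n^\theta)$ calls, and then stops at an explicit value. As applications, under a hard margin or with an abstention bonus, an oracle with any $\beta>0$ yields $\widetilde O(1/n)$ regret against the Bayes policy. This takes polynomially many calls, and we find the order of the degree.
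\end{abstract}

\section{Introduction}

Practitioners in medicine and public policy often reduce treatment choice to regression. They estimate the CATE with a flexible method and treat the units whose estimate is positive. Suppose the estimate has $L^2$ error $n^{-\beta}$, and the fraction of units with an effect smaller than $t$ in magnitude is $O(t^\alpha)$. The standard guarantee for this plug-in policy is regret of order
\begin{equation}\label{eq:plugin}
n^{-2\beta(1+\alpha)/(2+\alpha)},
\end{equation}
which becomes $n^{-2\beta}$ when effects are bounded away from zero \citep{at,qm,lc}.

\citet[Section 4.1]{sawarni} use the regression method differently. They learn a policy that may abstain, and then estimate the CATE from the units on which it abstains. Their analysis therefore asks for an oracle whose rate survives a change of covariate distribution. Under a hard margin they obtain regret
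\begin{equation}\label{eq:source}
\widetilde O\big(n^{-1}+n^{-2\beta}\Delta^{1-2\beta}+n^{-1/2-\beta}\big)
\end{equation}
against the best policy in a VC class, where $\Delta$ is the approximation error of the class.

Their oracle is called once, but it could be called on any subpopulation, as often as we like. \emph{What is the smallest regret that such an oracle can deliver, and how many calls does that take?} We answer both questions. We use no policy class and compete with the Bayes policy, so our upper bounds also hold against every class. The contributions are organized as follows.

\begin{enumerate}
\item In Section~\ref{sec:few}, we refit the oracle on a shrinking sequence of abstention regions (Algorithm~\ref{alg:iter}). This uses $O(\log^2n)$ calls on disjoint subsamples and improves \eqref{eq:plugin} by a power of $n$ for every $\alpha>0$ and $\beta<1/2$.
\item In Section~\ref{sec:many}, we show how a larger budget of calls removes the errors that refitting leaves behind (Algorithm~\ref{alg:enum}).
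\item In Section~\ref{sec:lower}, we prove matching lower bounds, even for learners that edit or fabricate the oracle's input. Together, these results give the full trade-off between regret and calls (Theorem~\ref{thm:main}). It has a phase transition at $\alpha(1-2\beta)=1$.
\item In Section~\ref{sec:apps}, we replace \eqref{eq:source} by $\widetilde O(1/n)$ for every $\beta>0$. Under a hard margin $h$, this takes $n^{\Theta(h^{-1/\beta})}$ calls, and so does any improvement in order over the plug-in rate. We prove the same for abstaining regret, with no margin condition.
\end{enumerate}

\paragraph{Related work on abstention.}
The reject option goes back to \citet{chow}, and \citet{hw} analyze plug-in rules for it. \citet{bz} show that a small reward for abstaining gives fast agnostic rates over VC classes, and \citet{sawarni} carry this to policy learning. Refitting on the points that remain uncertain is an established idea in active learning \citep{bbz,minsker,zn}, where it saves labels. Algorithm~\ref{alg:iter} borrows this idea. Here the sample is fixed, so refitting only discards observations. It helps because it limits where a black box can place its error.

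\paragraph{Policy learning and black-box reductions.}
Margin conditions give fast rates for empirical welfare maximization when the class contains the Bayes policy \citep{kt}. Plug-in rules beat \eqref{eq:plugin} when the estimator has pointwise or uniform guarantees \citep{at}, which we do not assume. For $s$-H\"older regression functions in dimension $d$ and a bounded covariate density, \citet{at} find the minimax exponent $s(1+\alpha)/((2+\alpha)s+d)$, and attain it by risk minimization over a net. With $\beta=s/(2s+d)$ this equals $\beta(1+\alpha)/(1+\alpha\beta)$. Our results show that a black box delivers this exponent if and only if $\alpha(1-2\beta)\le1$. The model is in the spirit of structure-agnostic estimation \citep{bkw,js}, except that our learner chooses the data on which the black box is trained.

Algorithm~\ref{alg:enum} combines known tools: boosting by majority \citep{freund}, compression by medians of fits on small subsamples \citep{my,hks}, and minimum-distance selection \citep{dl}. Lower bounds for noisy boosting hide a rare set from the booster \citep{ks,dik}, and our first construction uses the same device. Those works concern weak classifiers and a constant error floor. Our oracle is consistent at a prescribed rate under every covariate distribution. To our knowledge, neither the improvement over \eqref{eq:plugin} for a general oracle nor the trade-off with the number of calls was known.

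\section{Notation and Preliminaries}

The data are $n$ i.i.d.\ copies of $Z=(X,D,Y)\sim P$, with covariates $X\in\cX$, treatment $D\in\{0,1\}$ and outcome $Y=Y(D)\in[0,1]$. The CATE is $\tau_o(x)=\E[Y(1)-Y(0)\mid X=x]$, and the propensity is $p_o(x)=\P(D=1\mid X=x)$.

\begin{assumption}[Data-generating process]\label{as:data}
Treatment is independent of $(Y(0),Y(1))$ given $X$. The propensity is known and takes values in $[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2]$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For some $\alpha>0$ and $C_0\ge1$, we have $\P(|\tau_o(X)|\le t)\le C_0t^\alpha$ for all $t>0$.
\end{assumption}

\paragraph{The oracle.}
An oracle $\cA$ maps finite lists of observations to functions $\cX\to[-1,1]$. For a distribution $Q$ on $\cX$, a \emph{$Q$-sample} consists of i.i.d.\ observations with $X\sim Q$ and with the same law of $(D,Y)$ given $X$ as under $P$.

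\begin{assumption}[CATE oracle]\label{as:oracle}
There are $\beta\in(0,1/2)$ and $c_0\ge1$ such that, for every $Q$ and every $m\ge1$, a $Q$-sample $\cD$ of size $m$ satisfies $\|\cA(\cD)-\tau_o\|_{Q,2}\le c_0m^{-\beta}$ with probability at least $3/4$.
\end{assumption}

Distribution-free regression bounds have this form \citep{gkkw}. For example, regress the inverse propensity score
\[
W=\frac{YD}{p_o(X)}-\frac{Y(1-D)}{1-p_o(X)}
\]
on $X$ by least squares. A ball in the Hilbert space of a bounded kernel gives $\beta=1/4$, and a net of a H\"older ball gives $\beta=s/(2s+d)$, provided the ball contains $\tau_o$. We will use that $\E[W\mid X]=\tau_o(X)$, $|W|\le1/\kappa$ and $\E[W^2\mid X]\le2/\kappa$.

\paragraph{Policies and regret.}
A policy $\pi:\cX\to\{0,1\}$ has value $V(\pi)=\E[Y(\pi(X))]$. The Bayes policy is $\pi^B=\one\{\tau_o\ge0\}$, and
\[
\Reg(\pi)=V(\pi^B)-V(\pi)=\E\big[|\tau_o(X)|\,\one\{\pi(X)\ne\pi^B(X)\}\big].
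\]
We measure a CATE estimate $f$ on a region $A$ by its error beyond a tolerance $t$,
\[
\err_t(f;A)=\E\big[\one_A(X)\,(|f(X)-\tau_o(X)|-t)_+\big],\qquad \err_t(f)=\err_t(f;\cX).
\]

\paragraph{Learners.}
A learner with budget $T<\infty$ sees the sample, calls $\cA$ at most $T$ times, and returns a policy $\hat\pi$. It may randomize and compute without limit. It chooses each input adaptively, among all finite lists of observations, and it sees the whole function returned. The minimax regret is
\[
\mathfrak R(n,T)=\inf_{\text{learners}}\ \sup_{(P,\cA)}\ \E\,\Reg(\hat\pi),
\]
where the supremum is over pairs satisfying Assumptions~\ref{as:data}--\ref{as:oracle}. Constants hidden by $\lesssim$ depend only on $\alpha,\beta,\kappa,c_0,C_0$, and we assume that $n$ exceeds such a constant. The notations $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log n$. We split the sample into parts $\cD_1,\cD_2,\cD_3$ of size $\lfloor n/3\rfloor$.

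\section{Policy Learning with a CATE Oracle}\label{sec:main}

The answer to our question is governed by two numbers,
\[
\gamma=\alpha(1-2\beta),\qquad \theta_0=\frac{1-2\beta}{1+\beta\gamma}.
\]

\begin{theorem}[Regret versus oracle calls]\label{thm:main}
Let $\cX$ be an infinite standard Borel space, $c_0\ge13$ and $C_0\ge2^\alpha$. There is a constant $C$ such that, uniformly over $T\ge C\log^2n$,
\[
\mathfrak R(n,T)=
\begin{cases}
\widetilde\Theta\big(n^{-\beta(1+\alpha)/(1+\alpha\beta)}\big), & \gamma\le1,\\[4pt]
\widetilde\Theta\big(n^{-2\beta}\,\min\{\log T,\,n^{\theta_0}\}^{-\beta(\gamma-1)}\big), & \gamma>1.
\end{cases}
\]
The conditions on $\cX$, $c_0$ and $C_0$ are needed only for the lower bounds.
\end{theorem}

\noindent The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

For $\gamma>1$ and $T=\exp(n^\theta)$, the optimal exponent is thus $2\beta+\beta(\gamma-1)\min\{\theta,\theta_0\}$. The table lists regret exponents for $\beta=1/4$. Its last column comes from Section~\ref{sec:apps}.

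\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\alpha=1$ & $\alpha=2$ & $\alpha=8$ & hard margin\\
\hline
Plug-in policy & $1/3$ & $3/8$ & $9/20$ & $1/2$\\
Optimal with $C\log^2n$ calls & $2/5$ & $1/2$ & $1/2$ & $1/2$\\
Optimal with a large budget & $2/5$ & $1/2$ & $11/16$ & $1$\\
\hline
\end{tabular}
\end{center}

\subsection{Few Calls: Iterated Abstention}\label{sec:few}

Algorithm~\ref{alg:iter} maintains a policy that abstains on a region $A_j$. At each stage it refits the CATE on $A_j$, commits wherever the fit exceeds a threshold in magnitude, and halves the threshold. The algorithm does not use the propensity.

\begin{algorithm}[ht]
\caption{Iterated Abstention}\label{alg:iter}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cD_3$, oracle $\cA$, threshold $t_0$ and pilot estimate $f_0$ (by default $t_0=1$, $f_0=0$).
\STATE \textbf{Set:} $\ell=\lceil\log_2n\rceil$, $r=2\lceil50\log n\rceil+1$, $N=\lfloor|\cD_3|/(\ell r)\rfloor$, $t_*=N^{-\beta/(1+\alpha\beta)}$, $t_j=2^{-j}t_0$, $J=\max\{j:t_j\ge t_*\}$, $A_0=\cX$.
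\FOR{$j=0,\dots,J$}
\STATE \textbf{Refit} (if $j\ge1$): Take $r$ fresh blocks of $N$ observations. In each block, call $\cA$ on the observations with $X\in A_j$. Let $f_j$ be the pointwise median of the $r$ outputs.
\STATE \textbf{Abstain} on $A_{j+1}=A_j\cap\{|f_j|\le t_j\}$.
\STATE \textbf{Commit} to $\hat\pi=\one\{f_j\ge0\}$ on $A_j\setminus A_{j+1}$.
\ENDFOR
\STATE \textbf{Return} $\hat\pi$, completed by $\one\{f_J\ge0\}$ on $A_{J+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:iter}
Under Assumptions~\ref{as:margin} and~\ref{as:oracle}, Algorithm~\ref{alg:iter} with its default input makes $O(\log^2n)$ calls. With probability at least $1-1/n$,
\[
\Reg(\hat\pi)\lesssim \log n\,\Big(\frac{\log^2n}{n}\Big)^{\min\left\{2\beta,\ \frac{\beta(1+\alpha)}{1+\alpha\beta}\right\}}.
\]
\end{theorem}

\noindent See Appendix~\ref{app:iter} for the proof.

Here is why discarding data helps. A single fit is allowed squared error $n^{-2\beta}$, and it may place all of that error near the decision boundary. A region of mass $\rho$ holds about $n\rho$ observations, so a fit on that region alone contributes only $\rho(n\rho)^{-2\beta}=\rho^{1-2\beta}n^{-2\beta}$. At threshold $t$ the abstention region has mass about $t^\alpha$, and the decisions made there cost
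\begin{equation}\label{eq:scale}
(t^\alpha)^{1-2\beta}n^{-2\beta}/t=t^{\gamma-1}n^{-2\beta}.
\end{equation}
If $\gamma<1$ the last stages dominate, and if $\gamma>1$ the first ones do. The gain over \eqref{eq:plugin} does require refitting: Remark~\ref{rem:plugin} gives an oracle satisfying Assumption~\ref{as:oracle} whose plug-in policy has regret of order \eqref{eq:plugin}.

\begin{remark}
Only the stopping stage $J$ depends on $\alpha$ and $\beta$. Under Assumption~\ref{as:data}, one can choose it from $\{0,\dots,\ell\}$ by maximizing the average of $\hat\pi(X)W$ over $\cD_1$. Indeed, $\P(\pi\ne\pi^B)\le C_0s^\alpha+\Reg(\pi)/s$ for all $s\in(0,1]$. By Bernstein's inequality, each candidate's regret is therefore within $\Reg(\pi)/2+O(s^{1+\alpha}+\log n/(ns))$ of its empirical version, with probability $1-1/n$. Selection costs a factor $3$ and an additive term of order $(\log n/n)^{(1+\alpha)/(2+\alpha)}$, which is smaller than the bound in Theorem~\ref{thm:iter}.
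\end{remark}

\subsection{Many Calls: Enumerating Subsamples}\label{sec:many}

When $\gamma>1$, the main loss comes from rare units with large effects that an early fit gets confidently wrong. They never enter an abstention region. A learner who knew where they were could oversample them, and about $t^{-1/\beta}$ observations would then force the oracle to be $t$-accurate on most of them. Algorithm~\ref{alg:enum} does not know where they are, so it tries every subsample of that size.

\begin{algorithm}[ht]
\caption{Subsample Enumeration}\label{alg:enum}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cD_1,\cD_2$, oracle $\cA$, tolerance $t\in(0,1]$.
\STATE \textbf{Set:} $s=t/6$, $m=\lceil(12c_0/t)^{1/\beta}\rceil$, $L=2\lceil4\log n\rceil+1$.
\STATE \textbf{Enumerate:} Call $\cA$ on every list of $m$ observations of $\cD_1$ with distinct indices. Let $\cH$ consist of the outputs and the zero function.
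\STATE \textbf{Combine:} Let $\cF$ be the set of pointwise medians of $L$ members of $\cH$, with repetition allowed.
\STATE \textbf{Compare:} For $f,g\in\cF$, let $R_{f,g}=\{|f-g|>5s\}$ and
\[
\psi_{f,g}(Z)=\one_{R_{f,g}}(X)\,\big\{\sgn(f(X)-g(X))\,(f(X)-W)-2s\big\}.
\]
\STATE \textbf{Return} $\hat f\in\arg\min_{f\in\cF}\max_{g\in\cF}\E_n\psi_{f,g}$, where $\E_n$ averages over $\cD_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:enum}
Under Assumptions~\ref{as:data} and~\ref{as:oracle}, Algorithm~\ref{alg:enum} makes at most $n^m$ calls. With probability at least $1-2/n$,
\[
\err_t(\hat f)\lesssim\frac{\log^3n}{n\,t^{1+1/\beta}}.
\]
\end{theorem}

\noindent See Appendix~\ref{app:enum} for the proof.

A budget of $T$ calls pays for a tolerance $t\approx(\log T)^{-\beta}$. Using $\hat f$ as the pilot in Algorithm~\ref{alg:iter} then skips all stages with a larger threshold. This lowers the regret until the bound in Theorem~\ref{thm:enum} meets \eqref{eq:scale}, which happens at $\log T\approx n^{\theta_0}$.

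\subsection{Lower Bounds}\label{sec:lower}

The lower bounds exhibit two separate obstacles. In both, effects equal $-t$ on a region of mass $t^\alpha$, except on a rare random set $S$ where they equal $t$.

The first obstacle is finding $S$. The oracle can meet Assumption~\ref{as:oracle} while ignoring $S$, unless its input contains unusually many points of $S$. Outcomes are too noisy to identify those points, so each call succeeds with probability at most $\exp(-t^{-1/\beta})$.

The second obstacle is recognizing $S$. We hide it among exponentially many decoys. With high probability, every subsample overrepresents at most $n$ of these sets, and the oracle can choose among so few by least squares. Its answers then reveal nothing about which set is real beyond what the sample already says. Fano's inequality applies whatever the budget.

Finally, the low-order digits of an outcome in $[0,1]$ can carry a signature that the oracle checks. This makes fabricated inputs useless. Appendix~\ref{app:lower} gives the full arguments.

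\section{Applications}\label{sec:apps}

We now return to the two settings of \citet{sawarni}. In both, a constant tolerance suffices, so Algorithm~\ref{alg:enum} makes polynomially many calls. The lower bounds assume that $\cX$ and $c_0$ are as in Theorem~\ref{thm:main}. Proofs are in Appendix~\ref{app:apps}.

\subsection{Fast Rates Under a Hard Margin}

\begin{theorem}\label{thm:hard}
Fix $h\in(0,1/4]$, and consider pairs $(P,\cA)$ that satisfy Assumptions~\ref{as:data} and~\ref{as:oracle} and have $|\tau_o(X)|\ge h$ almost surely.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:enum} with $t=h/2$ makes at most $n^{\lceil(24c_0/h)^{1/\beta}\rceil}$ calls. With probability at least $1-2/n$, the policy $\hat\pi=\one\{\hat f\ge0\}$ has
\[
\Reg(\hat\pi)\lesssim\frac{\log^3n}{n\,h^{1+1/\beta}}.
\]
\item[(ii)] For $n\ge n_0(h,\beta)$, every learner with at most $n^{\beta(2h)^{-1/\beta}}$ calls has $\E\,\Reg(\hat\pi)\gtrsim n^{-2\beta}/h$ on some such pair.
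\end{enumerate}
\end{theorem}

Part (i) removes both slow terms from \eqref{eq:source} and strengthens the benchmark, at the cost of many calls in place of one. Part (ii) shows that a learner with a smaller polynomial budget cannot beat the plug-in rate against the Bayes policy by more than a constant factor.

\subsection{Abstaining Regret Against the Bayes Policy}

Following \citet{sawarni}, let a policy also output $*$, which earns $(Y(0)+Y(1))/2+p$, and let $V^{(p)}$ be the resulting value.

\begin{theorem}\label{thm:abstain}
Fix $p\in(0,1/16]$, and consider pairs $(P,\cA)$ that satisfy Assumptions~\ref{as:data} and~\ref{as:oracle}.
\begin{enumerate}
\item[(i)] Run Algorithm~\ref{alg:enum} with $t=p$. Let $\tilde\pi$ abstain where $|\hat f|\le p$ and equal $\one\{\hat f\ge0\}$ elsewhere. With probability at least $1-2/n$,
\[
V(\pi^B)-V^{(p)}(\tilde\pi)\lesssim\frac{\log^3n}{n\,p^{1+1/\beta}}.
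\]
\item[(ii)] For $n\ge n_0(p,\beta)$, every abstaining learner with at most $n^{\beta(8p)^{-1/\beta}}$ calls has $V(\pi^B)-\E V^{(p)}(\tilde\pi)\gtrsim n^{-2\beta}/p$ on some such pair.
\end{enumerate}
\end{theorem}

\section{Conclusion}

A CATE estimator that can be retrained on subpopulations is worth more than its plug-in policy. Under a soft margin, iterated abstention achieves the best exponent available to any learner with $\exp(n^{o(1)})$ calls, and Theorem~\ref{thm:main} shows what larger budgets add. Several questions remain. We have not optimized the logarithmic factors. Algorithm~\ref{alg:enum} needs known propensities, and its comparison step takes quasi-polynomial time even at a constant tolerance. Finally, our lower bounds concern black-box access and the Bayes benchmark. They do not restrict methods that exploit the form of a particular estimator or compete with a small policy class.

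\appendix

\section{Missing Proofs from Section~\ref{sec:main}: Upper Bounds}\label{app:upper}

Both algorithms rely on the following \emph{filtering fact}. Fix $w:\cX\to[0,1]$ with $\bar w=\E w(X)>0$, and let $dQ_w=w\,dP_X/\bar w$. From a fresh block of $N$ observations, keep each with probability $w(X_i)$. Given their number, the kept observations form a $Q_w$-sample. If $N\bar w\ge24$, Chernoff's bound shows that at least $N\bar w/2$ are kept with probability at least $1-e^{-3}>0.95$.

\subsection{Proof of Theorem~\ref{thm:iter}}\label{app:iter}

Write $\rho_j=P_X(A_j)$ and $e_j=\err_{t_j}(f_j;A_j)$. Since $J\le\ell$, there are enough blocks for all stages.

\begin{lemma}\label{lem:step}
We have $\rho_{j+1}\le C_0(3t_j)^\alpha+e_j/t_j$ for each $j\le J$, and
\[
\Reg(\hat\pi)\le\sum_{j=0}^Je_j+t_J\,\rho_{J+1}.
\]
\end{lemma}

\begin{proof}
On $A_{j+1}\cap\{|\tau_o|>3t_j\}$ we have $|f_j-\tau_o|>2t_j$, so this set has mass at most $e_j/t_j$. The rest of $A_{j+1}$ is bounded by Assumption~\ref{as:margin}.

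Wherever $\one\{f_j\ge0\}\ne\pi^B$, we have $|f_j-\tau_o|=|f_j|+|\tau_o|$. On $A_j\setminus A_{j+1}$ this gives $|\tau_o|\le(|f_j-\tau_o|-t_j)_+$. On $A_{J+1}$ it gives $|\tau_o|\le t_J+(|f_J-\tau_o|-t_J)_+$. Integrating over these disjoint sets proves the second claim.
\end{proof}

\begin{lemma}\label{lem:refit}
With probability at least $1-1/n$, we have $e_j\le240c_0^2\,\rho_j^{1-2\beta}N^{-2\beta}/t_j$ for all $1\le j\le J$.
\end{lemma}

\begin{proof}
Condition on the earlier stages, which fix $A_j$. Call a block's output $f$ \emph{good} if
\[
\E[\one_{A_j}(f-\tau_o)^2]\le96c_0^2\,\rho_j^{1-2\beta}N^{-2\beta}.
\]
If $N\rho_j<24$, every output is good, because the left side is at most $4\rho_j$. Otherwise, the filtering fact with $w=\one_{A_j}$ and Assumption~\ref{as:oracle} bound the left side by $c_0^2\rho_j(N\rho_j/2)^{-2\beta}$ with probability at least $0.7$. By Hoeffding's inequality, at least $0.6r$ outputs are good, except with probability $e^{-r/50}\le n^{-2}$.

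At each $x$, at least half of the outputs are as far from $\tau_o(x)$ as their median, and at least $0.1r$ of these are good. Hence
\[
(f_j-\tau_o)^2\le\frac{10}{r}\sum_{f\text{ good}}(f-\tau_o)^2.
\]
Integrate over $A_j$, use $(|u|-t)_+\le u^2/(4t)$, and take a union bound over $j$.
\end{proof}

\begin{proposition}\label{prop:iter}
Suppose that $t_*\le t_0\le1$, that $f_0$ is independent of $\cD_3$, and that $\err_{t_0}(f_0)\le Kt_0^{\gamma-1}N^{-2\beta}$ for some $K\ge1$. Then, with probability at least $1-1/n$,
\[
\Reg(\hat\pi)\lesssim K\log n\cdot N^{-2\beta}\max\{t_0^{\gamma-1},t_*^{\gamma-1}\}.
\]
\end{proposition}

\begin{proof}
Enlarging $K$ by a constant factor, assume that $K\ge3^\alpha C_0$ and $K^{2\beta}\ge240c_0^2\,2^{1+\alpha}$. Since $N^{-2\beta}=t_*^{2+2\alpha\beta}$,
\begin{equation}\label{eq:star}
t^{\gamma-1}N^{-2\beta}\le t^{1+\alpha}\quad\text{for }t\ge t_*,\text{ with equality at }t=t_*.
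\end{equation}
On the event of Lemma~\ref{lem:refit}, we show by induction that $e_j\le Kt_j^{\gamma-1}N^{-2\beta}$ for all $j\le J$. The case $j=0$ is the hypothesis. Given the claim for $j$, Lemma~\ref{lem:step} and \eqref{eq:star} give $\rho_{j+1}\le2Kt_j^\alpha=2^{1+\alpha}Kt_{j+1}^\alpha$. If $j<J$, Lemma~\ref{lem:refit} then gives
\[
e_{j+1}\le240c_0^2\,(2^{1+\alpha}K)^{1-2\beta}\,t_{j+1}^{\gamma-1}N^{-2\beta}\le Kt_{j+1}^{\gamma-1}N^{-2\beta}.
\]
Lemma~\ref{lem:step} now yields $\Reg(\hat\pi)\le KN^{-2\beta}\sum_{j\le J}t_j^{\gamma-1}+2Kt_J^{1+\alpha}$. The result follows from $J\le\ell$, $t_*\le t_J<2t_*$ and the equality case of \eqref{eq:star}.
\end{proof}

For the default input, $\err_1(0)=0$. Theorem~\ref{thm:iter} follows from Proposition~\ref{prop:iter} with $K=1$, because $N\asymp n/\log^2n$ and $N^{-2\beta}t_*^{\gamma-1}=N^{-\beta(1+\alpha)/(1+\alpha\beta)}$. \qed

\subsection{Proof of Theorem~\ref{thm:enum}}\label{app:enum}

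We first show that $\cF$ contains an accurate function. The proof runs the boosting scheme of \citet{freund} with knowledge of $\tau_o$. The algorithm needs no such knowledge, since it tries every choice the proof could make.

\begin{lemma}\label{lem:exists}
With probability at least $1-1/n$, some $f^\circ\in\cF$ satisfies $P_X(|f^\circ-\tau_o|>s)\lesssim m\log^3n/n$.
\end{lemma}

\begin{proof}
Divide $\cD_1$ into $L^2$ blocks of size $N_1=\lfloor|\cD_1|/L^2\rfloor$. We choose $g_1,\dots,g_L\in\cH$ in turn, using $L$ fresh blocks for each. Let $b_k(x)$ be the number of $i\le k$ with $|g_i(x)-\tau_o(x)|>s$, and define
\begin{align*}
\Phi_k(x)&=\P\big(b_k(x)+\mathrm{Bin}(L-k,\tfrac14)>L/2\big),\\
w_k(x)&=\P\big(b_k(x)+\mathrm{Bin}(L-k-1,\tfrac14)=(L-1)/2\big),
\end{align*}
where the probabilities refer only to the binomial variables. Conditioning on one binomial trial gives
\begin{equation}\label{eq:potential}
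\Phi_{k+1}-\Phi_k=w_k\,\big(\one\{|g_{k+1}-\tau_o|>s\}-\tfrac14\big).
\end{equation}

If $N_1\bar w_k<2m$, take $g_{k+1}=0$. Then \eqref{eq:potential} has $P_X$-mean at most $2m/N_1$.

Otherwise $N_1\bar w_k\ge2m\ge24$. Filter each of the $L$ blocks with $w_k$, and consider the oracle's output $g$ on the first $m$ kept observations. With probability at least $0.7$, these observations exist and $\|g-\tau_o\|_{Q_{w_k},2}\le c_0m^{-\beta}\le s/2$. In that case $Q_{w_k}(|g-\tau_o|>s)\le1/4$ by Markov's inequality. Except with probability $0.3^L$ some block succeeds, and we take its output as $g_{k+1}$. Then \eqref{eq:potential} has nonpositive mean.

The total failure probability is at most $L\cdot0.3^L\le1/n$. Let $f^\circ$ be the median of $g_1,\dots,g_L$. Then $\one\{|f^\circ-\tau_o|>s\}\le\Phi_L$, and $\Phi_0\le e^{-L/8}\le1/n$ by Hoeffding's inequality. Summing \eqref{eq:potential} gives $P_X(|f^\circ-\tau_o|>s)\le1/n+2mL/N_1$.
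\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enum}]
Condition on $\cD_1$ in the event of Lemma~\ref{lem:exists}. Put $G=\{|f^\circ-\tau_o|>s\}$ and $\eta=P_X(G)$. We have $\log|\cF|\le Lm\log n$, $|\psi_{f,g}|\le2/\kappa$ and $\E\psi_{f,g}^2\le6P_X(R_{f,g})/\kappa$. Apply Bernstein's inequality, a union bound and the AM--GM inequality. With probability at least $1-1/n$, all $f,g\in\cF$ satisfy
\begin{equation}\label{eq:bernstein}
|(\E_n-\E)\psi_{f,g}|\le sP_X(R_{f,g})+\lambda,\qquad\text{where }\lambda\lesssim\frac{m\log^2n}{ns}.
\end{equation}

For every $g$, we have $\E[\psi_{f^\circ,g}\mid X]\le-s\one_{R_{f^\circ,g}}+2\cdot\one_G$. So \eqref{eq:bernstein} gives $\max_g\E_n\psi_{f^\circ,g}\le\lambda+2\eta$. By the choice of $\hat f$, also $\E_n\psi_{\hat f,f^\circ}\le\lambda+2\eta$. Writing $R=R_{\hat f,f^\circ}$ and using \eqref{eq:bernstein} again,
\[
\E\Big[\one_R\,\big\{\sgn(\hat f-f^\circ)(\hat f-\tau_o)-3s\big\}\Big]\le2\lambda+2\eta.
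\]
We compare this integrand with $(|\hat f-\tau_o|-6s)_+$.
\begin{itemize}
\item On $R\setminus G$, the difference $\hat f-\tau_o$ has the sign of $\hat f-f^\circ$ and magnitude above $4s$. The integrand equals $|\hat f-\tau_o|-3s$, so it is the larger of the two.
\item Outside $R\cup G$, both vanish.
\item On $G$, they differ by at most $5$.
\end{itemize}
Since $6s=t$, we conclude that $\err_t(\hat f)\le2\lambda+7\eta\lesssim m\log^3n/(nt)$. Finally, $m\lesssim t^{-1/\beta}$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}

Regret is at most $1$, so failure probabilities of order $1/n$ do not affect the stated rates. For $\gamma\le1$, apply Theorem~\ref{thm:iter}.

For $\gamma>1$, let $\Lambda=\min\{c\log T/\log n,\ N^{\theta_0}\}$ for a small constant $c>0$. If $\Lambda<1$, then $\log T\lesssim\log n$, and Theorem~\ref{thm:iter} again suffices. Otherwise run Algorithm~\ref{alg:enum} with tolerance $t_0=\Lambda^{-\beta}$, and pass $t_0$ and $f_0=\hat f$ to Algorithm~\ref{alg:iter}. Since $m\lesssim\Lambda$, the number of calls is at most $n^m+\ell r\le T$ when $c$ is small and $C$ is large.

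We have $t_0\ge t_*$ because $\theta_0\le1/(1+\alpha\beta)$. The inequality $\Lambda\le N^{\theta_0}$ is equivalent to
\[
t_0^{-1-1/\beta}/N\le t_0^{\gamma-1}N^{-2\beta}.
\]
By Theorem~\ref{thm:enum}, Proposition~\ref{prop:iter} therefore applies with $K\lesssim\log^3n$. It gives $\Reg(\hat\pi)\lesssim\log^4n\cdot N^{-2\beta}\Lambda^{-\beta(\gamma-1)}$. \qed

\section{Missing Proofs from Section~\ref{sec:main}: Lower Bounds}\label{app:lower}

We first treat \emph{subsample learners}, each of whose calls consists of sample observations with distinct indices. Appendix~\ref{app:forge} removes this restriction.

\subsection{The hard instances}

Fix $t\in(0,1/2]$ and $\rho\in(0,1]$, and set
\[
m_0=t^{-1/\beta},\qquad \nu=2n\rho,\qquad \eps=\frac{\nu^{-2\beta}}{3e^2t^2},\qquad k(m)=\frac{m^{1-2\beta}}{t^2}.
\]
We assume throughout that $\nu\ge\max\{m_0,30\}$. Then $\eps\le1/(3e^2)$.

Let $B\subset\cX$ be a finite set, as large as needed in terms of $n,t,\rho,\beta$. Identify all other points of $\cX$ with a single point $x_0$. Let $P_X$ spread mass $\rho$ uniformly over $B$ and put the rest on $x_0$. For $S\subseteq B$, let $\tau_S$ equal $t$ on $S$, $-t$ on $B\setminus S$, and $1$ at $x_0$. Under $P_S$, the propensity is $1/2$, and $Y(d)$ is Bernoulli with conditional mean $(1+(2d-1)\tau_S(X))/2$. The CATE is then $\tau_S$. The sign $U=(2D-1)(2Y-1)$ has $\E[U\mid X]=\tau_S(X)$, and $D$ is independent of $(X,U)$.

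Let $\cE$ be the event that at most $\nu$ sample observations fall in $B$ and that their covariates are distinct. By Chernoff's bound, $\P(\cE)\ge1-e^{-\nu/6}-n^2/|B|\ge0.99$.

Call $S$ \emph{heavy} for a list of $m\ge1$ observations if at least $k(m)$ of them have their covariate in $S$. No set is heavy for the empty list. Define
\[
\xi=\max_{m\in[m_0,\nu]}\big\{e^{-1}(m/\nu)^{2\beta}\big\}^{k(m)}.
\]
Since $k$ is increasing and $k(m_0)=m_0$, we have $\xi\le e^{-m_0}$.

\begin{lemma}\label{lem:heavy}
Suppose a list has at most $\nu$ observations in $B$, and their covariates belong to a random set $S$ independently, each with probability at most $3\eps$. Then $S$ is heavy for the list with probability at most $\xi$.
\end{lemma}

\begin{proof}
Let $m'$ be the number of observations in $B$. Heaviness requires $m'\ge1$ and at least $k(m')$ observations in $S$. This is impossible if $m'<m_0$, because then $k(m')>m'$. Otherwise, Chernoff's bound gives probability at most $(3e\eps m'/k(m'))^{k(m')}$, and the base equals $e^{-1}(m'/\nu)^{2\beta}$.
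\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $T\xi\le1/4$;
\item[(b)] $m_0\ge\max\{\nu^{1-2\beta},30\}$ and $m_0^{1-2\beta}\ge\log(n+1)$.
\end{enumerate}
Then, for every subsample learner with budget $T$, there are a set $S$ and an oracle $\cA$ such that $\E\,\Reg(\hat\pi)\ge\rho t\eps/4$ under $P_S$. The oracle ignores the order of its input, and for every $Q$ and every $Q$-sample $\cD$ of size $m$,
\begin{equation}\label{eq:valid}
\E\|\cA(\cD)-\tau_S\|_{Q,2}^2\le40\,m^{-2\beta}.
\end{equation}
\end{proposition}

By Markov's inequality, \eqref{eq:valid} implies Assumption~\ref{as:oracle} with $c_0=13$. It also gives the rate $\sqrt{40/\delta}\,m^{-\beta}$ at every confidence level $1-\delta$, as \citet{sawarni} require. In each case below we bound the average regret over a random instance, which suffices.

\subsection{Proof of Proposition~\ref{prop:lower} under (a)}

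Put each point of $B$ in $S$ independently with probability $\eps$. The oracle returns $\tau_S$ if $S$ is heavy for its input, and $\tau_\emptyset$ otherwise.

\paragraph{The oracle is valid.}
With $q=Q(S)$, the left side of \eqref{eq:valid} equals $4t^2q\,\P(\mathrm{Bin}(m,q)<k(m))$. If $mq\le2k(m)$, this is at most $8m^{-2\beta}$. Otherwise Chebyshev's inequality bounds the probability by $4/(mq)$, and the product is at most $4/m$.

\paragraph{The learner does not find $S$.}
Consider the \emph{null run}, in which every call is answered by $\tau_\emptyset$. Its calls and output are determined by the sample and the learner's random seed. Given these, and on $\cE$, the sampled points of $B$ belong to $S$ independently. By Bayes' rule, each does so with probability at most $\eps(1+t)/(1-t)\le3\eps$.

Let $\cE'$ be the event that $\cE$ holds and $S$ is heavy for no call of the null run. Lemma~\ref{lem:heavy} gives $\P(\cE')\ge0.99(1-T\xi)>0.7$. On $\cE'$, the real run equals the null run, by induction over the calls.

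The memberships of unsampled points are independent of the sample, the seed and $\cE'$ jointly. Given $\cE'$, each unsampled point of $B$ therefore receives the wrong treatment with probability at least $\min\{\eps,1-\eps\}=\eps$. Hence
\[
\E\,\Reg(\hat\pi)\ge0.7\,\rho t\eps\,(1-n/|B|)\ge\rho t\eps/4. \tag*{$\square$}
\]

\begin{remark}\label{rem:plugin}
The validity argument holds for every $S$. Take $S=B$, $\rho=t^\alpha$ and $t^{2+\alpha}=n^{-2\beta}/2$, so that $n\rho=k(n)/2$. By Markov's inequality, the oracle returns $\tau_\emptyset$ on the full sample with probability at least $1/2$. Its plug-in policy then has regret $t^{1+\alpha}$, which is of order \eqref{eq:plugin}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:lower} under (b)}

Let $M=\lceil e^{m_0/2}\rceil$, so that $\log(M+1)\le m_0$. Draw independent sets $S_1,\dots,S_M$, each as in case (a), and an independent uniform index $j^*\in[M]$. The true set is $S=S_{j^*}$, and the others are decoys. Put $S_0=\emptyset$.

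Given an input, let $H$ be the set of $j\in[M]$ for which $S_j$ is heavy. The \emph{honest answer} minimizes $\sum_i(U_i-f(X_i))^2$ over $f\in\{\tau_{S_j}:j\in H\cup\{0\}\}$, with ties broken by the smallest index. It does not use $j^*$. The oracle gives the honest answer if $|H|\le n$, and returns $\tau_S$ otherwise.

\paragraph{The oracle is valid.}
Fix the sets and $j^*$, and let $\hat f$ be the output on a $Q$-sample of size $m$. If $m<m_0$, its squared error is at most $4t^2\le4m^{-2\beta}$. So let $m\ge m_0$, and define
\[
\Delta_f=\frac1m\sum_i(f-\tau_S)^2(X_i),\qquad G_f=\frac1m\sum_i\big(U_i-\tau_S(X_i)\big)(f-\tau_S)(X_i).
\]
Condition on the covariates, which determine $H$. If $|H|>n$, then $\Delta_{\hat f}=0$. Otherwise let $g=\tau_S$ if $j^*\in H$, and $g=\tau_\emptyset$ if not. In both cases $g$ is a candidate, $\E G_g=0$, and $\Delta_g\le4t^2k(m)/m=4m^{-2\beta}$. Least squares gives $\Delta_{\hat f}-2G_{\hat f}\le\Delta_g-2G_g$, and therefore
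\[
\Delta_{\hat f}\le2\Delta_g-4G_g+\max_f\,(4G_f-\Delta_f),
\]
where the maximum is over at most $n+1$ candidates. Hoeffding's lemma gives $\E\exp\{\frac m8(4G_f-\Delta_f)\}\le1$ for each of them. So the maximum has mean at most $8\log(n+1)/m\le8m^{-2\beta}$, by (b). Thus $\E\Delta_{\hat f}\le16m^{-2\beta}$.

Now remove the conditioning, and let $Q_m$ be the empirical covariate distribution. Every fixed set $R$ satisfies $\E e^{-mQ_m(R)}\le e^{-mQ(R)/2}$. Hence
\[
\E\max_{0\le j\le M}(Q-2Q_m)(S_j\triangle S)\le\frac{2\log(M+1)}m\le\frac{2m_0}m.
\]
Since $(\tau_{S_j}-\tau_S)^2=4t^2\one_{S_j\triangle S}$ and $t^2m_0=m_0^{1-2\beta}\le m^{1-2\beta}$,
\[
\E\|\hat f-\tau_S\|_{Q,2}^2\le2\,\E\Delta_{\hat f}+8t^2m_0/m\le40\,m^{-2\beta}.
\]

\paragraph{Every subsample gets the honest answer.}
Given $j^*$, the decoys are independent of one another and of the sample. On $\cE$, Lemma~\ref{lem:heavy} shows that a fixed subsample has $n$ or more heavy decoys with probability at most
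\[
\binom{M-1}{n}\xi^n\le e^{-nm_0/2}.
\]
There are $2^n$ subsamples, and $(2e^{-m_0/2})^n\le0.01$. So, with probability at least $0.98$, every subsample has $|H|\le n$. The real run then equals the \emph{honest run}, in which every call receives the honest answer.

\paragraph{The learner does not recognize $S$.}
The honest run depends only on $(S_1,\dots,S_M)$, the sample and the seed. Let $\hat\jmath\in[M]$ index a set closest, in symmetric difference, to the subset of $B$ that this run treats. The sets are independent of $j^*$, and
\begin{align*}
I(j^*;\text{sample}\mid S_1,\dots,S_M)&\le n\,\E\,\mathrm{KL}(P_S\|P_\emptyset)=n\rho\eps\,t\log\frac{1+t}{1-t}\\
&\le3n\rho\eps t^2=\frac{\nu^{1-2\beta}}{2e^2}\le\frac{m_0}{2e^2}.
\end{align*}
Fano's inequality gives
\[
\P(\hat\jmath=j^*)\le\frac{m_0/(2e^2)+\log2}{m_0/2}<0.19.
\]
Since $2\eps(1-\eps)>\eps$ and $B$ is large, all pairs $j\ne j'$ in $[M]$ satisfy $|S_j\triangle S_{j'}|\ge\eps|B|$ with probability at least $0.99$. If so, and if $\hat\jmath\ne j^*$, the honest run errs on at least $\eps|B|/2$ points. The real run therefore has regret at least $\rho t\eps/2$ with probability at least $1-0.02-0.19-0.01>1/2$. \qed

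\subsection{Fabricated inputs}\label{app:forge}

\begin{lemma}\label{lem:forge}
Under the hypotheses of Proposition~\ref{prop:lower}, every learner with budget $T$ has $\E\,\Reg(\hat\pi)\ge\rho t\eps/16$ on some pair $(P',\cA')$. This pair satisfies Assumption~\ref{as:data}, and Assumption~\ref{as:oracle} with $c_0=13$. Its covariate law is $P_X$ and its CATE is $\tau_S/2$ for some $S\subseteq B$.
\end{lemma}

\begin{proof}
Choose an integer $K\ge\max\{2(n+1)^3,\,16T/(\rho t\eps)\}$ and an injection $\iota:[K]^2\to(0,1/4)$. Let $\Sigma:(B\cup\{x_0\})\times\{0,1\}^2\times[K]\to[K]$ be a uniformly random table. Given a pair $(P_S,\cA)$ as in Proposition~\ref{prop:lower}, define $P'$ by
\[
Y'(d)=\tfrac14+\tfrac12Y(d)+\sigma\,\iota\big(u,\Sigma(X,d,Y(d),u)\big),
\]
where $u\in[K]$ and $\sigma\in\{\pm1\}$ are uniform and independent of everything else. Then $Y'\in[0,1]$ and the CATE is $\tau_S/2$. Each observation from $P'$ decodes uniquely into a \emph{name} $(x,d,y,u)$ and a \emph{tag} in $[K]$. Call an observation \emph{authentic} if it decodes and its tag is the value of $\Sigma$ at its name.

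The oracle $\cA'$ returns $0$ if any input observation is not authentic. Otherwise it keeps one observation per name. If more than $n$ remain, it returns $\tau_S/2$. If not, it applies $\cA$ to their triples $(x,d,y)$ and halves the result.

\emph{Validity.} The squared error of $\cA'$ is always at most $1$. Take a $Q$-sample of size $m$. If $m\le n$, a value of $u$ repeats with probability at most $n^2/K\le1/m$. The mean squared error is then at most $10m^{-2\beta}+1/m$. If $m>n$, form $b=\lfloor m/(n+1)\rfloor$ disjoint groups of $n+1$ observations. The output is exact unless every group has a repeated $u$, which has probability at most $(2(n+1))^{-b}\le1/m$. So the mean squared error is at most $11m^{-2\beta}$ for every table $\Sigma$, which implies Assumption~\ref{as:oracle}.

\emph{Simulation.} Given a general learner, build a subsample learner as follows. It draws $\Sigma$ and the variables $u,\sigma$, converts its sample into a sample from $P'$, and runs the general learner. It answers $0$ to any call containing a name absent from the sample or an observation that is not authentic. It answers every other call as $\cA'$ would, which takes one call of $\cA$ on a subsample.

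This simulated run depends on $\Sigma$ only through its values at sampled names. In each of its calls, the first observation with a new name is therefore authentic with probability $1/K$. So the simulated run equals the run against $\cA'$ except with probability $T/K$. Choose $(P_S,\cA)$ by applying Proposition~\ref{prop:lower} to the subsample learner. Regret under $P'$ is half the regret under $P_S$. Averaged over $\Sigma$, the general learner thus has expected regret at least $\rho t\eps/8-T/K\ge\rho t\eps/16$, and some table attains this bound.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}}

Take $t=m_0^{-\beta}$ and $\rho=t^\alpha$, with $m_0$ chosen below. Then $\tau_S/2$ satisfies Assumption~\ref{as:margin} with $C_0=2^\alpha$. Also $\nu=2nm_0^{-\alpha\beta}$, and
\[
\rho t\eps\asymp n^{-2\beta}m_0^{-\beta(\gamma-1)}.
\]
Both choices below have $m_0\to\infty$ and $m_0^{1+\alpha\beta}\le2n$. So $t\le1/2$ and $\nu\ge\max\{m_0,30\}$ for large $n$.

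If $\gamma\le1$, let $m_0=(2n)^{1/(1+\alpha\beta)}$. Then $\nu=m_0$, so (b) holds for large $n$. The resulting exponent is
\[
2\beta+\frac{\beta(\gamma-1)}{1+\alpha\beta}=\frac{\beta(1+\alpha)}{1+\alpha\beta}.
\]

If $\gamma>1$, let $m_0=\min\{\log(4T),(2n)^{\theta_0}\}$. When $m_0=\log(4T)$, condition (a) holds because $\xi\le e^{-m_0}$. When $m_0=(2n)^{\theta_0}$, we have $\nu^{1-2\beta}=m_0$, so (b) holds for large $n$. In all cases Lemma~\ref{lem:forge} gives the stated bound. \qed

\section{Missing Proofs from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Where $\hat\pi\ne\pi^B$, we have $|\hat f-\tau_o|\ge|\tau_o|\ge h$, and so $|\tau_o|\le2(|\hat f-\tau_o|-h/2)_+$. Thus $\Reg(\hat\pi)\le2\,\err_{h/2}(\hat f)$, and Theorem~\ref{thm:enum} applies.

(ii) Use Appendix~\ref{app:lower} with $t=2h$ and $\rho=1$, so that $m_0=(2h)^{-1/\beta}\ge4$ and $\nu=2n$. In the definition of $\xi$, the terms with $m\le\sqrt\nu$ are at most $(e^{-1}\nu^{-\beta})^{m_0}\le n^{-\beta m_0}/4$. The other terms are at most $\exp(-\nu^{(1-2\beta)/2})$, which is smaller for large $n$. So (a) holds whenever $T\le n^{\beta m_0}$. Lemma~\ref{lem:forge} gives a pair with $|\tau_o(X)|=h$ almost surely and expected regret at least $t\eps/16\asymp n^{-2\beta}/h$.
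\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstain}]
(i) Relative to $\pi^B$, abstaining at a point costs $|\tau_o|/2-p$. Where $|\hat f|\le p$, this is at most $\frac12(|\hat f-\tau_o|-p)$. Where $|\hat f|>p$, a wrong treatment costs $|\tau_o|\le|\hat f-\tau_o|-p$. Hence $V(\pi^B)-V^{(p)}(\tilde\pi)\le\err_p(\hat f)$, and Theorem~\ref{thm:enum} applies.

(ii) If $|\tau_o|\ge4p$ almost surely, abstaining costs at least $|\tau_o|/4$. Replacing every abstention by treatment $0$ then gives a policy with regret at most $4\{V(\pi^B)-V^{(p)}(\tilde\pi)\}$. Apply Theorem~\ref{thm:hard}(ii) to this policy with $h=4p$.
\end{proof}

\end{document}
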